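\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\usepackage{titlesec}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{1em}{}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\h}{\mathfrak{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}

\title{\bf The range of consistency of the maximal distance test for particle trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

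\begin{document}
\maketitle

\begin{abstract}
Particle tracking in living cells produces trajectories that one wishes to label as free, subdiffusive or superdiffusive. The labels refer to the growth exponent $\beta$ of the mean square displacement (MSD). \citet{BKV} assign them by a three-decision test based on the maximal distance from the starting point, and prove its consistency against four parametric alternatives. We study how far this result extends in their non-parametric model of stochastic differential equations. Over bounded, odd, Lipschitz drifts and Hurst indices in $[1/2,1)$, the test is consistent against every process of exponent $\beta$ if $|\beta-1|>1/2$. If $0<|\beta-1|<1/2$, we construct a process of this class for which the test selects the wrong alternative with probability tending to one along a subsequence of sample sizes. Both facts come from bounds on the maximal distance whose exponents are optimal in this class. For Brownian noise and the same drifts, a scan over time scales restores consistency for all $\beta\neq1$. Without the symmetry of the drift, no procedure is consistent against all subdiffusions and all superdiffusions: there is a diffusion with MSD eventually above $t^2/\log t$ whose law is a total variation limit of laws with MSD $O(\log^2t)$.
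\end{abstract}

\section{Introduction}

A molecule inside a cell may move freely, be held back by binding sites and obstacles, or be carried by a motor. Biophysicists distinguish these situations through the mean square displacement,
\[
\MSD(t)=\E\|X_t-X_0\|^2 .
\]
When it grows like $t^\beta$, the motion is called subdiffusive if $\beta<1$ and superdiffusive if $\beta>1$. The MSD is an average over all the paths that the particle could follow, whereas the microscope records one of them. Any rule for labelling single trajectories therefore relies on a relation between this average and a typical path.

\subsection{The problem}
\citet{BKV} label a trajectory from its maximal distance $D_n$ to the starting point over $n$ observations. After standardization, a small value indicates subdiffusion and a large value indicates superdiffusion. Their model is non-parametric: the particle is driven by a fractional Brownian motion and an arbitrary Lipschitz drift. Their consistency result (Proposition~2 of their paper) covers four parametric families, namely the Ornstein--Uhlenbeck process, Brownian motion with constant drift, and fractional Brownian motion with index below or above $1/2$. They leave general subdiffusions aside. We ask for which $\beta$ the growth of the MSD alone guarantees a correct decision, and whether another procedure can do better.

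The statistic has since been used to detect change points \citep{BKV2} and compared with other classifiers on simulated and real data \citep{Janczura}. Earlier, \citet{Tejedor} compared the moments of the maximal excursion with the MSD in specific models. \citet{HMW} obtain the growth rate of the running maximum for processes whose drift is of order $1/x$. It is also well known in physics that rare fast paths can dominate the moments of the displacement \citep{Castiglione,Giberti}. These works start from a given mechanism or a given form of the displacement law. We know of no earlier result giving the extreme behaviour of $D_n$ that is compatible with a given MSD exponent.

\subsection{Our contribution}
Consider bounded odd drifts and Hurst indices $\h\in[1/2,1)$. We prove that, in probability,
\[
D_n\le n^{\frac{1+\beta}{3}+o(1)}\quad\text{if }0<\beta<1,
\qquad
D_n\ge n^{\frac{\beta}{6-2\beta}-o(1)}\quad\text{if }1<\beta<2,
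\]
and we construct processes showing that neither exponent can be improved in this class. The two exponents cross the Brownian value $1/2$ at $\beta=1/2$ and $\beta=3/2$. The test is therefore consistent when $|\beta-1|>1/2$. When $0<|\beta-1|<1/2$, it can mistake subdiffusion for superdiffusion, or the reverse, with probability tending to one along a subsequence (Theorem~\ref{thm:main}).

We then consider other procedures. For Brownian noise, the test detects every process of the model with $\MSD(t)=o(t)$, and a simple modification also detects every superdiffusion with bounded odd drifts (Theorem~\ref{thm:scan}). Without the symmetry, we construct one nearly ballistic process that is misclassified by every procedure consistent against subdiffusions (Theorem~\ref{thm:all}).

Section~\ref{sec:model} sets out the model. Section~\ref{sec:test} treats the maximal distance test, and Section~\ref{sec:other} treats other procedures. Section~\ref{sec:discussion} lists the cases left open. The appendix contains the proofs.

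\section{Diffusion models and their exponents}\label{sec:model}

Following \citet{BKV}, the position $X_t=(X^1_t,X^2_t)$ solves
\begin{equation}\label{eq:sde}
dX^i_t=\mu_i(X^i_t)\,dt+\sigma\,dB^{i}_t,\qquad i=1,2,
\end{equation}
where $B^1,B^2$ are independent fractional Brownian motions of index $\h\in(0,1)$ and $\mu_1,\mu_2$ are Lipschitz. We take the starting point to be deterministic. The particle is observed at a fixed time lag $\Delta$, and the number $n$ of observations tends to infinity. After a change of units and of origin, we may assume that $\sigma=\Delta=1$ and $X_0=0$.

Let $\cP$ be the set of laws of the solutions of \eqref{eq:sde}. The \emph{symmetric model} is
\[
\cP_s=\{P\in\cP:\ \h\ge1/2,\ \mu_1\text{ and }\mu_2\text{ are bounded and odd}\}.
\]
In $\cP_s$ the force is bounded, and it derives from a potential that is symmetric about the starting point.

A law has \emph{exponent} $\beta$ if $\MSD(t)=t^{\beta+o(1)}$ as $t\to\infty$. It is a subdiffusion (hypothesis $H_1$) if $\beta<1$ and a superdiffusion (hypothesis $H_2$) if $\beta>1$. Bounded drifts force $\beta\le2$. The null hypothesis $H_0$ is Brownian motion. A procedure is \emph{consistent against} $P$ if it selects the correct alternative with $P$-probability tending to one. Selecting the opposite alternative is a \emph{type III error}.

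\section{The three-decision test under non-parametric alternatives}\label{sec:test}

\subsection{The test statistic}
The statistic of \citet{BKV} is
\[
T_n=\frac{D_n}{\hat\sigma_n\sqrt n},\qquad
D_n=\max_{1\le k\le n}\|X_k\|,\qquad
\hat\sigma_n^2=\frac1{2n}\sum_{k=1}^n\|X_k-X_{k-1}\|^2 .
\]
Let $q_n$ be the quantile function of $T_n$ under $H_0$, and fix $\alpha\in(0,1)$. The test selects $H_1$ if $T_n<q_n(\alpha/2)$, selects $H_2$ if $T_n>q_n(1-\alpha/2)$, and retains $H_0$ otherwise. By their Theorem~3.1, under $H_0$ the statistic converges in law to the maximal norm of a planar Brownian motion on $[0,1]$. The two thresholds thus have positive finite limits.

The estimator $\hat\sigma_n$ is biased under most alternatives, but this does not affect the order of $T_n$.

\begin{lemma}\label{lem:sigma}
For each $P\in\cP$ there is $c>0$ such that $\liminf_n\hat\sigma_n\ge c$ almost surely. If the drifts are bounded, the sequence $(\hat\sigma_n)$ is tight.
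\end{lemma}

\subsection{Bounds on the maximal distance}
The first bound holds in the whole model and the second in the symmetric model.

\begin{prop}\label{prop:bounds}
Let $\eps>0$.
\begin{itemize}
\item[(a)] If $P\in\cP$ has exponent $\beta\in[0,1)$, then $P\big(D_n\le n^{(1+\beta)/3+\eps}\big)\to1$.
\item[(b)] If $P\in\cP_s$ has exponent $\beta\in(1,2]$, then $P\big(D_n\ge n^{\beta/(6-2\beta)-\eps}\big)\to1$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:bounds}. The idea for (a) is that a particle at distance $y$ needs a time of order $y$ to come back, so its visit adds about $y^3$ to the time integral of $\|X_t\|^2$. For (b), a fraction at least $t^{\beta-2}$ of the paths is at distance $t^{\beta/2}$ at time $t$. By repeated attempts, a typical path reaches that distance within time $t^{3-\beta}$.

\subsection{Processes that attain the bounds}
The next proposition is our main construction.

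\begin{prop}\label{prop:examples}
\quad
\begin{itemize}
\item[(a)] Let $\beta\in(0,1)$, $\h\in[1/2,1)$ and $0<\gamma<(1+\beta)/(2+1/\h)$. There is $P\in\cP_s$ with Hurst index $\h$ and exponent $\beta$ such that $\limsup_nP(D_n\ge n^\gamma)=1$.
\item[(b)] Let $\beta\in(1,2)$ and $\gamma>\beta/(6-2\beta)$. There is $P\in\cP_s$ with $\h=1/2$ and $\MSD(t)\sim2t^\beta$ such that $\limsup_nP(D_n\le n^\gamma)=1$.
\end{itemize}
\end{prop}

Since $\h$ may be close to $1$ in (a), both exponents of Proposition~\ref{prop:bounds} are optimal in $\cP_s$ for $\beta\in(0,1)\cup(1,2)$.

In (a), the particle sits in a well next to a long, almost flat region. The memory of the noise occasionally carries it across this region and back, too briefly to affect the MSD (Appendix~\ref{app:sub}). In (b), the particle meets deep traps. Each trap is followed by a fast stretch, tuned so that the few early escapes compensate for the paths that are still waiting (Appendix~\ref{app:super}). The resulting MSD is asymptotically equal to that of the fractional Brownian motion of index $\beta/2$, against which the test is consistent.

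\subsection{The range of consistency}
We can now state the main result.

\begin{thm}\label{thm:main}
Let $\beta\in[0,2]$.
\begin{itemize}
\item[(a)] If $|\beta-1|>1/2$, the test is consistent against every $P\in\cP_s$ of exponent $\beta$. For $\beta<1/2$ this holds in all of $\cP$.
\item[(b)] If $0<|\beta-1|<1/2$, there is $P\in\cP_s$ of exponent $\beta$ such that, at every level $\alpha$,
\[
\limsup_{n\to\infty}P(\text{the test makes a type III error})=1 .
\]
For $\beta<1$, any Hurst index $\h\in(1/(2\beta),1)$ can be used. For $\beta>1$, one can take $\h=1/2$ and $\MSD(t)\sim2t^\beta$.
\end{itemize}
\end{thm}

\begin{proof}
We have $(1+\beta)/3<1/2$ if and only if $\beta<1/2$. The number $\beta/(6-2\beta)-1/2$ has the sign of $\beta-3/2$. Finally, $(1+\beta)/(2+1/\h)>1/2$ if and only if $2\h\beta>1$. The theorem follows from Lemma~\ref{lem:sigma} and the two propositions.
\end{proof}

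\section{Other test procedures}\label{sec:other}

\subsection{A scan procedure for Brownian noise}
The superdiffusions of Proposition~\ref{prop:examples} look slow at time $n$, but they have moved fast at an earlier time. This suggests using the maximum of normalized distances, as in \citet{DE}:
\[
T_n^*=\max_{1\le k\le n}\frac{\|X_k\|}{\hat\sigma_n\sqrt k}.
\]
The \emph{scan procedure} selects $H_2$ if $T_n^*>\log n$, and otherwise takes the decision of the original test.

\begin{thm}\label{thm:scan}
The scan procedure has asymptotic level $\alpha$. Moreover:
\begin{itemize}
\item[(a)] If $P\in\cP$ has $\h=1/2$ and $\MSD(t)=o(t)$, then $T_n\to0$ in probability, and both procedures select $H_1$ with probability tending to one.
\item[(b)] The scan procedure is consistent against every $P\in\cP_s$ of exponent $\beta>1$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:scan}. By Theorem~\ref{thm:main}(b), statement (a) is false for every $\h>1/2$.

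\subsection{A lower bound for all procedures}
The symmetry assumption cannot be dropped, whatever statistic is used.

\begin{thm}\label{thm:all}
There are laws $P,P_1,P_2,\ldots$ in $\cP$, with $\h=1/2$ and bounded drifts, such that:
\begin{itemize}
\item under $P$, $\MSD(t)\ge t^2/\log t$ for all large $t$;
\item under each $P_k$, $\MSD(t)=O(\log^2t)$;
\item $P_k\to P$ in total variation, as laws of the whole path $(X_t)_{t\ge0}$.
\end{itemize}
Consequently, every procedure that is consistent against all subdiffusions of $\cP$ makes a type III error under $P$ with probability tending to one.
\end{thm}

The proof is in Appendix~\ref{app:all}. Here the failure occurs along the full sequence of sample sizes, and the same $P$ defeats every procedure, even under continuous observation.

\section{Discussion}\label{sec:discussion}

In the symmetric model, the label given by the maximal distance eventually agrees with the label given by the MSD when $\beta<1/2$ or $\beta>3/2$. For anomalous exponents between these values, the two labels can be opposite. In that range, reading the decision of the test as a statement about the MSD requires a further assumption, such as self-similarity. Our examples use drifts with structure on infinitely many scales. They show what the model allows and are not proposed as descriptions of a particular cell.

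Several cases remain open. We have not treated the endpoints $\beta=1/2$ and $\beta=3/2$, nor superdiffusions with $\h<1/2$. The thresholds are sharp for the class $\cP_s$, in which the Hurst index is unknown. If $\h=1/2$ is known, they are $1$ and $3/2$. For a known $\h>1/2$, our results only place the subdiffusive threshold between $1/2$ and $1/(2\h)$, and the superdiffusive one at or below $3/2$.

\appendix
\section{Proofs}

\subsection{Notation and tools}\label{app:tools}
From now on, $X$ denotes one coordinate. It solves $dX_t=\mu(X_t)dt+dB_t$ and starts from $0$ unless stated otherwise. We put $m(t)=\E X_t^2$, and $M\ge1$ is a Lipschitz constant for $\mu$. We use the Mandelbrot--Van Ness representation
\[
B_t=c_\h\int\big[(t-y)_+^{\h-1/2}-(-y)_+^{\h-1/2}\big]\,dW_y,
\]
and $\cF_t$ is generated by the increments of the Brownian motion $W$ before time $t$.

The solution is non-decreasing in its starting point and in $\mu$. If a continuous non-decreasing function $f$ is added to $B$, then $X_t$ increases by
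\begin{equation}\label{eq:response}
\int_0^t\exp\Big(\int_u^tc_y\,dy\Big)\,df(u),
\end{equation}
where the $c_y$ are difference quotients of $\mu$, so that $|c_y|\le M$. An event is \emph{increasing} if it is preserved by all such additions. For an event $A$ defined by the increments of $B$, we write $A[u]$ for its translate by time $u$, and $A^-[u]$ for the same event with $-B$ in place of $B$.

A quantity is \emph{negligible} if it is $O(L^{-k})$ for every $k$, where $L$ is the large parameter of the argument. The event
\[
G_L=\big\{|B_{u'}-B_u|\le(1+u'-u)^\h\log(L+u')\ \text{ for all }0\le u\le u'\big\}
\]
has a complement of negligible probability. Indeed, Gaussian concentration on unit squares bounds this probability by $C\sum_{j\ge0}(j+1)e^{-c\log^2(L+j)}$.

The next two lemmas replace the Markov property. Part (i) of the first is a form of the theorem of \citet{Pitt}. The correlation bound behind part (ii), and its proof by Sobolev norms, follow \citet{NS}.

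\begin{lemma}\label{lem:dep}
Let $\h\ge1/2$.
\begin{itemize}
\item[(i)] Increasing events are positively correlated, also conditionally on any $\cF_u$.
\item[(ii)] There is a constant $C_\h$ with the following property. Let $A$ depend on the increments of $B$ in $[u,u+t]$, let $d\ge2t$, and assume that $\rho=C_\h(t/d)^{1-\h}<1$. Let $E$ either belong to $\cF_{u-d}$ or depend on the increments of $B$ after $u+t+d$. Then, with $z=P(A)P(E)$,
\[
z^{1/(1-\rho)}\le P(A\cap E)\le z^{1/(1+\rho)}\le2z+2^{-1/\rho}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a finite dyadic grid. Raising one increment of $W$ on the grid, with the bridges fixed, adds a non-decreasing function to $B$. The conditional probability of an increasing event given the grid increments is therefore a non-decreasing function of independent variables. Apply Harris' inequality and refine the grid. The same argument applies to the increments after $u$, given $\cF_u$.

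(ii) We may assume $\h>1/2$, since otherwise the events are independent. By time reversal, translation and scaling, we may take $E\in\cF_0$ and $[u,u+t]=[d,d+1]$. Let $\varphi$ be a step function supported in $[d,d+1]$, and let $\xi=\int\varphi\,dB$. As $|x|^{1-2\h}\ge(1+x^2)^{-1}$,
\[
\operatorname{Var}\xi=c\int|\hat\varphi(x)|^2|x|^{1-2\h}dx\ge c\|\varphi\|_{H^{-1}}^2 .
\]
Also $\E(\xi\mid\cF_0)=\int\varphi Y$, where $Y(x)=c\int_{-\infty}^0(x-y)^{\h-3/2}dW_y$. Let $\chi$ be a translate of a fixed smooth cut-off, equal to $1$ on $[d,d+1]$ and supported in $[d-1,d+2]$. Then
\[
\operatorname{Var}\E(\xi\mid\cF_0)\le\|\varphi\|^2_{H^{-1}}\,\E\|\chi Y\|_{H^1}^2\le Cd^{2\h-2}\operatorname{Var}\xi .
\]
So all correlations between the two Gaussian spaces are at most $\rho$.

Theorem~1 of \citet{CDP}, a form of Gaussian hypercontractivity and its reverse, states the following. If the covariance matrix of a centred Gaussian pair of vectors $(\xi_1,\xi_2)$ lies between $1-\rho$ and $1+\rho$ times its block diagonal, then for $f_1,f_2\ge0$,
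\[
\|f_1(\xi_1)\|_{1-\rho}\|f_2(\xi_2)\|_{1-\rho}\le\E f_1(\xi_1)f_2(\xi_2)\le\|f_1(\xi_1)\|_{1+\rho}\|f_2(\xi_2)\|_{1+\rho}.
\]
Approximating $A$ and $E$ by finite-dimensional events gives the first two inequalities. For the last, distinguish whether $z\ge2^{-(1+\rho)/\rho}$ or not.
\end{proof}

\begin{lemma}\label{lem:trials}
Let $\h\ge1/2$ and $c_*=2+2/(1-\h)$. Let $A$ be an increasing event depending on the increments in $[0,t]$, where $t\ge1$ and $t/P(A)\le n/(\log n)^{c_*}$. Each of the following holds outside an event whose probability is negligible in $n$, uniformly in $A$, $t$ and $\mu$.
\begin{itemize}
\item[(i)] $A[u]$ occurs for some $u$ with $[u,u+t]\subset[n/2,n]$.
\item[(ii)] For some such $u$, either $\{X_u\ge0\}\cap A[u]$ or $\{X_u<0\}\cap A^-[u]$ occurs.
\end{itemize}
\end{lemma}

\begin{proof}
Put $p=P(A)$ and $d=t(\log n)^{2/(1-\h)}$, so that $\rho=C_\h/\log^2n$. We make trials at the times $u_k=n/2+2kd$, for $1\le k\le N=\lfloor n/(5d)\rfloor$. Note that $Np\ge(\log^2n)/6$ and $p\ge1/n$.

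Let $E=\{P(A[u_k]\mid\cF_{u_k-d})<p/2\}$ and $z=pP(E)$. Lemma~\ref{lem:dep}(ii) gives $z^{1/(1-\rho)}\le z/2$, hence $P(E)\le2^{1-1/\rho}/p$. The same holds for $A^-[u_k]$. Outside these two exceptional events, trial $k$ succeeds with conditional probability at least $p/2$ given $\cF_{u_k-d}$. For (ii), this follows by applying Lemma~\ref{lem:dep}(i) to the increasing pair $\{X_{u_k}\ge0\}$, $A[u_k]$ and to the decreasing pair $\{X_{u_k}<0\}$, $A^-[u_k]$, and adding. Earlier trials are $\cF_{u_k-d}$-measurable. So all trials fail with probability at most $(1-p/2)^N+4N2^{-1/\rho}/p$, which is negligible.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sigma}: the estimator of the diffusion coefficient}
Condition on $\cF_k$ and on the bridge of $W$ over $[k,k+1]$. The remaining standard Gaussian variable $Z=W_{k+1}-W_k$ contributes $c'_\h Zu^{\h+1/2}$ to $B_{k+u}$ for $0\le u\le1$. By \eqref{eq:response}, $X_{k+1}$ increases with $Z$ at a rate at least $c'_\h e^{-M}$. Hence $P(|X_{k+1}-X_k|\ge c\mid\cF_k)\ge1/2$ for some $c>0$. The strong law for bounded martingale differences gives $\liminf\hat\sigma_n^2\ge c^2/4$. If the drifts are bounded, then $\E\hat\sigma_n^2$ is bounded. \qed

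\subsection{Proof of Proposition \ref{prop:bounds}: bounds on the maximal distance}\label{app:bounds}

\begin{proof}[Subdiffusion]
Work on $G_n$ and put $\omega=\log(3n)$, so that $|B_{u'}-B_u|\le\omega(1+u'-u)$ on $[0,2n]$. For large $n$, every point $x>0$ visited before time $2n$ satisfies $\mu(x)\ge-4M\omega$. Otherwise $\mu<-2M\omega$ on $[x-2\omega,x]$. This interval then does not contain $0$, so the path crosses it upwards during some $[u,u']$. That requires $B_{u'}-B_u\ge2\omega(1+u'-u)$, a contradiction.

Suppose that $X_u=y$ for some $u\le n$, where $4\omega\le y\le n$. Until time $2n$ or the next visit to $0$,
\[
X_{u'}\ge y-\omega-5M\omega(u'-u).
\]
So $X$ stays above $y/2$ for a time $y/(20M\omega)$. The same argument applies on the negative side. By Markov's inequality,
\[
P\Big(\max_{[0,n]}|X|\ge y\Big)\le\frac{80M\omega}{y^3}\int_0^{2n}m(t)\,dt+P(G_n^c)\le\frac{n^{1+\beta+o(1)}}{y^3}+o(1).
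\]
Apply this to both coordinates with $y=n^{(1+\beta)/3+\eps}/2$ and $\eps$ small.
\end{proof}

\begin{proof}[Superdiffusion]
For each large $t$, one coordinate has $m(t)\ge t^{\beta-o(1)}$. Its drift is bounded and its law is symmetric, so for a suitable constant $C$,
\[
m(t)\le2+\int_1^{Ct}4x\,P(X_t\ge x)\,dx .
\]
Thus there is $x\in[1,Ct]$ such that $p=P(X_t\ge x)$ satisfies $x^2p\ge t^{\beta-o(1)}$. Apply Lemma~\ref{lem:trials}(ii) to $A=\{X_t\ge x\}$, with horizon $k=\lceil(t/p)(\log t)^{c_*+1}\rceil$. If $X_u\ge0$ and $A[u]$ occurs, then $X_{u+t}\ge x$ by monotonicity in the starting point. In the other case $X_{u+t}\le-x$, because $\mu$ is odd. On $G_k$, the path moves by $O(\log k)$ between two observations. Therefore, as $t\to\infty$,
\begin{equation}\label{eq:reach}
P(D_k\ge x/2)\to1,\qquad x\ge t^{\beta/2-o(1)},\qquad k\le x^2t^{1-\beta+o(1)}\le t^{3-\beta+o(1)} .
\end{equation}
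Taking $t=n^{1/(3-\beta)-\eps/2}$ gives $k\le n$ and proves (b).
\end{proof}

\subsection{Barriers}\label{app:barriers}
The constructions use drifts with $|\mu|\le1$, and $\h\ge1/2$. Put $g=(\log L)^{2/(1-\h)}$. A \emph{polynomial time} is a time bounded by a fixed power of $L$. For large $L$, on $G_L$ and at polynomial times $u\le u'$,
\begin{equation}\label{eq:regular}
|B_{u'}-B_u|<(u'-u)/2+g .
\end{equation}
In a region where $\mu=1$, the path then advances by at least $y/2-g$ in time $y$. In particular it never moves back by $g$ there.

Fix $K\ge1$ such that $P(B_y\ge-K-y/2\text{ for all }y\ge0)\ge1/2$. Let $\kappa=\min_{y>0}(1+y)^2/(2y^{2\h})$, the constant that governs the fractional storage model of \citet{Norros}. The minimum is attained at $y=\h/(1-\h)$. For fixed $\lambda>0$, put
\[
w=w(\lambda)=(\lambda\log L/\kappa)^{1/(2-2\h)},\qquad r=r(\lambda)=\h w/(1-\h).
\]
Both are $o(g)$. A \emph{$\lambda$-barrier} is an interval of length $w$ on which $\mu=-1$. Define the increasing events
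\begin{align*}
\sC^\lambda&=\{B_{u'}-B_u\ge w+u'-u\text{ for some }u\in[0,1],\ u'\in[u,u+2g]\},\\
\sJ^\lambda&=\{B_r\ge r+w+2K+2\},\\
\sU&=\{B_0-B_{-y}\ge-K-y/2\text{ for }0\le y\le2g\},\\
\sV&=\{B_y\ge-K-y/2\text{ for }0\le y\le4g\}.
\end{align*}
The events $\sU$ and $\sV$ have probability at least $1/2$.

\begin{lemma}\label{lem:barrier}
We have $P(\sJ^\lambda)=L^{-\lambda+o(1)}$ and $P(\sC^\lambda)\le L^{-\lambda+o(1)}$. The following hold for large $L$, on $G_L$ and at polynomial times.
\begin{itemize}
\item[(i)] If the path crosses a $\lambda$-barrier upwards, leaving its left end for the last time at $u$, then $\sC^\lambda[\lfloor u\rfloor]$ occurs.
\item[(ii)] If $\mu=1$ on $[x-g,x]$, the path has visited $x$ before time $u$, and $\sU[u]$ occurs, then $X_u\ge x-K$.
\item[(iii)] If $X_u\ge x-K$ and $\sJ^\lambda[u]$ occurs, then $X_{u+r}\ge x+w+2+K$. If also $\sV[u+r]$ occurs and $\mu=1$ on $[x+w+2,x']$, then the path reaches $[x',\infty)$ by time $u+2(x'-x)+7g$.
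\end{itemize}
In particular, a given $\lambda$-barrier is crossed upwards before time $t$ with probability at most $(1+t)L^{-\lambda+o(1)}$, uniformly in $t\ge0$.
\end{lemma}

\begin{proof}
The Gaussian tail and the identity $(r+w)^2/(2r^{2\h})=\lambda\log L$ give $P(\sJ^\lambda)$. For an integer $l\le2g$, consider $B_{u'}-B_u$ over $u\in[0,1]$ and $u'-u\in[l,l+1]$. Its supremum has mean at most a constant $C$, and its variance is at most $(l+1)^{2\h}$. By Borell's inequality, the supremum exceeds $w+l$ with probability at most
\[
\exp\Big(-\frac{(w+l-C)^2}{2(l+1)^{2\h}}\Big)\le\exp\big(-\kappa(w-C-1)^{2-2\h}\big)=L^{-\lambda+o(1)} .
\]
Summing over $l$ bounds $P(\sC^\lambda)$.

During a crossing $[u,u']$ we have $B_{u'}-B_u=w+u'-u$, so $u'-u<2g$ by \eqref{eq:regular}. This proves (i). A union bound gives the last assertion, which is trivial for $t\ge L^\lambda$.

For (ii), suppose that $X_u<x$, and let $u-y$ be the last visit to $x$. Since then the path has stayed in $[x-g,x]$, so $X_u=x+y+B_u-B_{u-y}$. By \eqref{eq:regular}, $y<2g$, and $\sU[u]$ applies.

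The first claim of (iii) follows from $\mu\ge-1$. Until the path reaches $x'$, the event $\sV[u+r]$ gives $X_{u+r+y}\ge x+w+2+y/2$ for $y\le4g$. The path is then at distance $2g$ inside the region where $\mu=1$, and \eqref{eq:regular} applies.
\end{proof}

We also use the following \emph{localization} fact. Since $|X_t|\le t+|B_t|$, a change of the drift outside $[-R,R]$ that keeps $|\mu|\le1$ has a vanishing effect on a fixed time interval as $R\to\infty$. This holds for the law of the path, in total variation, and for $m$, in supremum norm. It is uniform over all such changes.

\subsection{Proof of Proposition \ref{prop:examples}(a): a subdiffusion with long excursions}\label{app:sub}
Fix $\lambda$ with $(2+1/\h)/(1+\beta)<\lambda<1/\gamma$. Then $\lambda>1/\h$, so $\lambda'=\lambda+1-1/\h$ exceeds $1$. Fix $\eps\in(0,1/2)$ so small that
\begin{equation}\label{eq:eps}
2\eps<\lambda\beta,\qquad 2+1/\h-\lambda+\eps<\lambda\beta,\qquad\lambda+3\eps<1/\gamma .
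\end{equation}
Let $\mathcal D_-$ be the class of odd $2$-Lipschitz drifts with $|\mu|\le1$ that equal $-1$ on some half-line $[R,\infty)$. Let $\mu\in\mathcal D_-$ and let $L$ be large. Put
\[
a=L^\eps,\qquad s=L^{1/\h},\qquad v=L/s,\qquad w'=w(\lambda'),\qquad r'=r(\lambda'),
\]
and keep $w=w(\lambda)$, $r=r(\lambda)$. Define $\mu^L\in\mathcal D_-$ by
\[
\mu^L=\begin{cases}
\mu&\text{on }[0,R+w],\\
1&\text{on }[R+w+1,5a],\\
-1&\text{on }[5a+1,5a+1+w'],\\
-v&\text{on }[5a+2+w',L],\\
-1&\text{on }[L+1,\infty),
\end{cases}
\]
with affine interpolation in the gaps. The $\lambda$-barrier $[R,R+w]$ delays the arrival in the well at $5a$. The $\lambda'$-barrier makes departures from this well rare.

Let $X$ and $m^L$ refer to $\mu^L$, and let $m$ refer to $\mu$. We prove that, as $L\to\infty$,
\begin{align}
&m^L(t)\le m(t)+o(1)(1+t)^\beta\quad\text{uniformly in }t\ge0,\label{eq:subA}\\
&P\Big(\max_{[0,n]}|X|\ge L\Big)\to1\quad\text{for }n=\lceil L^{\lambda+3\eps}\rceil.\label{eq:subB}
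\end{align}

\medskip\noindent\emph{Step 1: proof of \eqref{eq:subA}.}
We have $|X_t|\le L+1+\sup_{u\le t}\{|B_t-B_u|-(t-u)\}$, so $\E X_t^4\le CL^4$. This proves \eqref{eq:subA} for $t\ge L^{3/\beta}$, and it allows us to discard events of negligible probability. Let $t\le L^{3/\beta}$ and work on $G_L$, where $|X_t|\le2L$. Put
\[
\pi_t=\min\{1,(1+t)L^{-\lambda}\}\le(1+t)^\beta L^{-\lambda\beta}.
\]
The solutions for $\mu$ and $\mu^L$ agree until the first barrier or its mirror image is crossed. This happens before time $t$ with probability at most $\pi_tL^{o(1)}$.

Suppose that $X_t\ge10a$. Let $u_1$ be the start of the first crossing of the $\lambda$-barrier, and let $u_2$ be the last visit to $5a+1$ before $t$. With $i=\lfloor u_1\rfloor$ and $j=\lfloor u_2\rfloor$, the events $\sC^\lambda[i]$ and $\sC^{\lambda'}[j]$ occur. By \eqref{eq:regular}, covering a distance $y$ takes a time at least $2(y-g)/3$. Hence $j-i\ge3a$ and $t-j\ge3a$.

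On $[u_2,t]$ the drift is at most $-v$, so $B_u-B_{u_2}\ge v(u-u_2)$ there. On $G_L$, this forces $t-j\le v^{-1/(1-\h)}L^{o(1)}=sL^{o(1)}$. Together with \eqref{eq:regular}, it also implies
\[
E_j=\{B_u-B_{j+a}\ge-a\text{ for }j+a\le u\le t\}.
\]
\citet{Molchan} proved that
\begin{equation}\label{eq:molchan}
P(B_y\ge-1\text{ for }0\le y\le T)=T^{\h-1+o(1)},\qquad T\to\infty .
\end{equation}
By scaling, $P(E_j)\le a(t-j)^{\h-1}L^{o(1)}$. The sum of these probabilities over the possible $j$ is at most $as^\h L^{o(1)}=L^{1+\eps+o(1)}$.

The events $\sC^\lambda[i]$ and $\sC^{\lambda'}[j]$ depend on intervals of length at most $3g$. Each of these intervals is followed by a gap of at least $a/2$ before the next event. Apply Lemma~\ref{lem:dep}(ii) twice and sum over $i$ and $j$, omitting the first event if $\pi_t=1$. The error terms are negligible, and we obtain
\[
P(|X_t|\ge10a)\le\pi_tL^{1+\eps-\lambda'+o(1)} .
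\]
Consequently,
\[
m^L(t)-m(t)\le\pi_tL^{o(1)}\big(L^{2\eps}+L^{3+\eps-\lambda'}\big).
\]
Since $3-\lambda'=2+1/\h-\lambda$, the bound \eqref{eq:subA} follows from \eqref{eq:eps}.

\medskip\noindent\emph{Step 2: one long excursion.}
Consider the increasing event
\[
\sF=\{B_y\ge-1+2vy+2a\mathbf 1_{y\ge a^2}\text{ for }0\le y\le s\}.
\]
The function $f_z(y)=z^{-\h}\E(B_yB_z)$ has Cameron--Martin norm $1$. It is non-decreasing, equals $z^\h$ at $z$, and satisfies $f_z(y)\ge yz^{\h-1}/2$ on $[0,z]$. So $4f_s+2f_{a^2}$ has norm at most $6$ and dominates $2vy+2a\mathbf 1_{y\ge a^2}$ on $[0,s]$. By the Cameron--Martin formula and H\"older's inequality, a shift of bounded norm does not change the exponent in \eqref{eq:molchan}; this is a standard argument, see \citet{Aurzada}. Hence $P(\sF)\ge L^{1-1/\h-o(1)}$.

Let $\sS=\sU\cap\sJ^{\lambda'}\cap\sF[r']$. By Lemma~\ref{lem:dep}(i),
\[
p:=P(\sS)\ge L^{-\lambda'+1-1/\h-o(1)}=L^{-\lambda-o(1)} .
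\]
Suppose that the path has visited $5a$ before a polynomial time $u$, and that $G_L\cap\sS[u]$ occurs. By Lemma~\ref{lem:barrier}, $X_{u+r'}\ge5a+w'+2+K$. The event $\sF[u+r']$ then gives $X_{u+r'+y}\ge5a+w'+2+vy$ until the path reaches $L$. So it reaches $L$ by time $u+r'+s$.

\medskip\noindent\emph{Step 3: many possible starting times.}
Let $u_k=2ka^2$ for $1\le k\le N=\lfloor s/(2a^2)\rfloor$. The events $\sS[u_k]$ use overlapping parts of the noise. We show that they are nevertheless almost disjoint. For $k<l$, put
\[
E_{k,l}=\{B_u-B_{u_k+a}\ge1\text{ for }u_{k+1}\le u\le u_l+a\}.
\]
On $G_L\cap\sS[u_k]$ we have $B_u-B_{u_k+r'}\ge2a-1$ for these $u$, while $B_{u_k+a}-B_{u_k+r'}\le a$. So $E_{k,l}$ occurs.

For fixed $l$, the values $B_{u_k+a}$ increase by at least $1$ along the indices $k$ for which $E_{k,l}$ occurs. On $G_L$, the number of such indices is therefore at most $s^\h L^{o(1)}=L^{1+o(1)}$. The event $E_{k,l}\cap\sS[u_l]$ depends only on the increments after $u_k+a$, so Lemma~\ref{lem:dep}(ii) separates it from $\sJ^{\lambda'}[u_k]$. Up to negligible terms,
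\[
\sum_{k<l}P(\sS[u_k]\cap\sS[u_l])\le2P(\sJ^{\lambda'})\sum_{k<l}P(E_{k,l}\cap\sS[u_l])\le L^{1-\lambda'+o(1)}p=o(p).
\]
By Bonferroni's inequality, the increasing event $\sS^*=\bigcup_k\sS[u_k]$ has probability at least $Np/2$. It depends on the increments in $[0,3s]$, and
\begin{equation}\label{eq:rate}
3s/P(\sS^*)\le L^{\lambda+2\eps+o(1)} .
\end{equation}

\medskip\noindent\emph{Step 4: proof of \eqref{eq:subB}.}
By Lemma~\ref{lem:barrier}(iii), the increasing event $\{\max_{[0,11a]}X\ge5a\}$ contains
\[
G_L\cap\{B_1\ge R+1\}\cap\sJ^\lambda[1]\cap\sV[1+r].
\]
Its probability is thus at least $L^{-\lambda-o(1)}$. By Lemma~\ref{lem:trials}(ii) and the oddness of $\mu^L$, the path visits $5a$ or $-5a$ before time $n/2$ with probability tending to one. By \eqref{eq:rate} and Lemma~\ref{lem:trials}(i), with probability tending to one a translate of $\sS^*$ occurs within $[n/2,n]$, both for $B$ and for $-B$. Step~2 now gives \eqref{eq:subB}.

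\medskip\noindent\emph{Step 5: the first coordinate.}
Start from the odd drift equal to $-\min(x,1)$ for $x\ge0$, for which $m$ is bounded. Apply the operation $\mu\mapsto\mu^L$ successively, with values $L_1<L_2<\cdots$ and corresponding times $n_1,n_2,\ldots$. The operation leaves the drift unchanged on $[-R-w,R+w]$, and $w\to\infty$ with $L$. By localization, we can choose the $L_k$ so that the $k$th error in \eqref{eq:subA} is at most $2^{-k}(1+t)^\beta$, and so that all later operations together change the $k$th probability in \eqref{eq:subB} by at most $1/k$.

The limiting drift $\mu_1$ is odd, bounded and Lipschitz. It satisfies $m(t)=O(t^\beta)$ and $P(\max_{[0,n_k]}|X|\ge L_k)\to1$. By \eqref{eq:eps}, $P(D_{n_k}\ge n_k^\gamma)\to1$, whatever the second coordinate is.

\medskip\noindent\emph{Step 6: the second coordinate.}
It remains to find an odd bounded drift $\mu_2$ for which $m(t)=t^{\beta+o(1)}$. Start from $\min(x,1)$ on $[0,\infty)$. For each $L=2^k$ with $k\ge k_0$, insert a $(2/\beta)$-barrier with left end $L+1$, interpolating on the two adjacent unit intervals. Lemma~\ref{lem:barrier} gives
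\[
P(|X_t|\ge2^{k+1})\le\min\big\{1,(1+t)2^{-k(2/\beta-o(1))}\big\}.
\]
As $2/\beta>2$, summing over $k$ yields $m(t)\le t^{\beta+o(1)}$.

For the lower bound, the event $\sU\cap\sJ^{2/\beta}\cap\sV[r(2/\beta)]$ has probability $L^{-2/\beta+o(1)}$ and depends on an interval of length at most $7g$. Lemma~\ref{lem:trials}(i) applies to it with a horizon $\tau_k=2^{k(2/\beta+o(1))}$. Replacing $\tau_k$ by $\max_{l\le k}4^{k-l}\tau_l$, we may assume that $\tau_{k+1}\ge4\tau_k$. Let $\Omega_k$ be the event that $G_{2^k}$ holds and that a translate of the above event occurs within $[\tau_k/2,\tau_k]$. Then $\sum_kP(\Omega_k^c)<\infty$.

On $\Omega_k$, a path that visits $2^k$ before time $\tau_k/2$ then stays above $2^{k-1}$ until $\tau_{k+1}$. By Lemma~\ref{lem:barrier}, it also visits $2^{k+1}$ before $\tau_k+2^{k+2}\le\tau_{k+1}/2$. This induction starts at $k_0$ on the event
\[
\{B_1\ge K+2\}\cap\{B_{1+y}-B_1\ge-K-y/2\text{ for all }y\ge0\},
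\]
whose probability is positive and does not depend on $k_0$. For large $k_0$, with positive probability we thus have $X_t\ge2^{k-1}$ for all $k\ge k_0$ and $t\in[\tau_k,\tau_{k+1}]$. Hence $m(t)\ge t^{\beta-o(1)}$. \qed

\subsection{Proof of Proposition \ref{prop:examples}(b): a superdiffusion with long pauses}\label{app:super}
Here $\h=1/2$ and $g=\log^4L$. Fix $\lambda$ with
\[
\max(2/\beta,1/\gamma)<\lambda<(6-2\beta)/\beta,
\]
and put $t_L=L^{2/\beta}$. Let $\mathcal D_+$ be the class of odd $2$-Lipschitz drifts with $|\mu|\le1$ that are positive and non-increasing on some half-line $[R,\infty)$ and satisfy $\mu(x)\sim\frac\beta2x^{1-2/\beta}$ as $x\to\infty$. It contains the odd extension of $\frac\beta2\min(x,x^{1-2/\beta})$.

\medskip\noindent\emph{Step 1: motion without a trap.}
Let $\mu\in\mathcal D_+$. Let $x(\cdot)$ solve $x'=\mu(x)$ with $x(0)=X_0\ge R$, and put $B_t^*=\max_{[0,t]}|B|$. Considering the last time at which $X$ and $x$ agree, and using the monotonicity of $\mu$, we get
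\begin{equation}\label{eq:ode}
|X_t-x(t)|\le2B_t^*\quad\text{as long as $X$ stays in $[R,\infty)$}.
\end{equation}
The same argument gives $|X_t|\le x(t)+2B^*_t$ for all $t$, whenever $|X_0|\le x(0)$.

If $x(0)=L$, then $x(t)=(1+o(1))(t_L+t)^{\beta/2}$ uniformly in $t\ge0$, as $L\to\infty$. Since $\beta>1$, on $G_L$ we have $B_t^*=o(x(t))$ uniformly, and hence $X_t=(1+o(1))x(t)$. Writing $\E_L$ for a start at $L$, we obtain
\begin{equation}\label{eq:restart}
\E_LX_t^2=(1+o(1))(t_L+t)^\beta\quad\text{uniformly in }t\ge0 .
\end{equation}
Apply the strong Markov property at the exit time of $(-L,L)$, and let $t\to\infty$ and then $L\to\infty$. This shows that $m(t)\sim t^\beta$ for every drift in $\mathcal D_+$.

\medskip\noindent\emph{Step 2: the trap.}
Let $b=L+3g$, $b'=L+7g$ and $w=w(\lambda)$. We define an odd drift $\mu^L$ in two stages. First set
\[
\mu^L=\begin{cases}
\mu&\text{on }[0,L],\\
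1&\text{on }[L+1,b-1]\cup[b+w+2,b'],\\
-1&\text{on }[b+1,b+1+w],
\end{cases}
\]
with affine interpolation in the gaps. Let $I=(L+1,b')$.

We have $(x-c)\mu^L(x)\ge0$ on $(L+1,b)$ with $c=L+1$, and on $(b,b')$ with $c=b+w+3/2$. By It\^o's formula for $(X-c)^2$, the time to reach $\{L+1,b,b'\}$ from any point of $I$ has mean at most $16g^2$. By the Markov property, it exceeds $g^3$ with negligible probability.

Let $\ell=g^4$. A \emph{cycle} starts at $b$. It ends at the first visit to $b$ after a duration $\ell$, or at the exit from $I$ if that comes first. In the latter case it is \emph{terminal}. A cycle lasts at most $\ell+g^3$ outside an event of negligible probability, and a non-terminal cycle lasts at least $\ell$.

The probability $p$ that a cycle is terminal depends only on the drift in $I$. By \eqref{eq:regular}, an exit through $L+1$ has negligible probability. Lemma~\ref{lem:barrier} therefore gives $p=L^{-\lambda+o(1)}$, the upper bound by (i) and the lower bound by (iii). Define $\theta$ by $e^{-\ell/\theta}=1-p$. Then $\theta=L^{\lambda+o(1)}$.

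\medskip\noindent\emph{Step 3: the compensating stretch.}
Put
\[
z(u)=\big(u^\beta+\beta\theta u^{\beta-1}\big)^{1/2}=u^{(\beta-1)/2}(u+\beta\theta)^{1/2},\qquad Z=z(t_L).
\]
The choice of $\lambda$ gives $t_L=o(\theta)$ and $\theta=o(t_L^{3-\beta})$. Hence
\begin{equation}\label{eq:Z}
L=o(Z)\qquad\text{and}\qquad Z=o(t_L).
\end{equation}
Complete the drift by setting $\mu^L=1$ on $[b',Z-1]$ and $\mu^L=z'\circ z^{-1}$ on $[Z,\infty)$, with affine interpolation. The function $z$ is increasing and concave, and
\[
\frac{\beta-1}{2u}\le\frac{z'(u)}{z(u)}\le\frac{\beta}{2u},\qquad\Big|\frac{z''(u)}{z'(u)}\Big|\le\frac Cu .
\]
For fixed $L$, we also have $z(u)\sim u^{\beta/2}$ and $z'(u)\sim\frac\beta2u^{\beta/2-1}$ as $u\to\infty$. So for large $L$ the drift $\mu^L$ belongs to $\mathcal D_+$, and it is positive and non-increasing on $[b+w+2,\infty)$.

Define the non-decreasing function $\Psi$ by $\Psi(u)=L^2$ for $u\le0$ and $\Psi(u)=z(t_L+u)^2$ for $u>0$. For $u>0$,
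\[
\frac{d}{du}\big[e^{u/\theta}(t_L+u)^\beta\big]=\theta^{-1}e^{u/\theta}\Psi(u).
\]
If $\cE$ is a standard exponential variable, integrating this relation gives
\begin{equation}\label{eq:identity}
\E\,\Psi(t-\theta\cE)=(t_L+t_+)^\beta\qquad\text{for all }t\in\mathbb R .
\end{equation}
This identity is the reason for the choice of $z$. An exponential pause followed by the motion $z$ has the same mean square as the undisturbed motion $(t_L+t)^{\beta/2}$.

\medskip\noindent\emph{Step 4: the estimate \eqref{eq:restart} also holds for $\mu^L$.}
Start the solution for $\mu^L$ at $L$. The pathwise statements below hold outside an event of negligible probability, with deterministic $o(\cdot)$ terms.

We have $\mu^L\ge\mu$ on $[0,b-1]$. By Step~1, the path reaches $b-1$ in time $o(t_L)$ while staying above $(1-o(1))L$. It reaches $b$ within a further time $g^3$. The number of cycles that follow is geometric with parameter $p$. On an enlarged probability space, we can write it as $\lceil\theta\cE/\ell\rceil$. The hitting time $\zeta$ of $b'$ therefore satisfies
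\[
\theta\cE-\ell\le\zeta\le(1+1/g)\theta\cE+o(t_L),\qquad\zeta\le L^{\lambda+1}.
\]
Before time $\zeta$ we have $X_t=(1+o(1))L$.

Let $x(\cdot)$ now solve $x'=\mu^L(x)$ with $x(0)=b'$. It reaches $Z$ at a time $u_*\le Z+1/z'(t_L)$, and $u_*=o(t_L)$ by \eqref{eq:Z}. Afterwards, $x(u)=z(t_L+u-u_*)$. So for $u>0$,
\[
\Psi(u-u_*)\le x(u)^2\le\Psi(u),\qquad x(u)\ge\max(L,u^{\beta/2}).
\]
By \eqref{eq:ode} and the definition of $G_L$, we have $X_{\zeta+u}=(1+o(1))x(u)$ uniformly, as long as the path stays above $b+w+2$. It does so up to time $L^{\lambda+2}$ by \eqref{eq:regular}. It also does so afterwards, because then $x(u)\ge3L$. Thus there is $\eta=\eta_L\to0$ such that, for all $t\ge0$,
\[
(1-\eta)\,\Psi\big(t-\eta t_L-(1+\eta)\theta\cE\big)\le X_t^2\le(1+\eta)\,\Psi\big(t+\eta t_L-\theta\cE\big).
\]

All three terms have second moment at most $L^C(t_L+t)^{2\beta}$. The exceptional event therefore contributes $o((t_L+t)^\beta)$ to their expectations. The density of $(1+\eta)\cE$ is at least $(1+\eta)^{-1}$ times that of $\cE$. Taking expectations and using \eqref{eq:identity} proves \eqref{eq:restart} for $\mu^L$.

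\medskip\noindent\emph{Step 5: iteration.}
The odd drifts $\mu$ and $\mu^L$ agree on $[-L,L]$, and both satisfy \eqref{eq:restart}. By the strong Markov property,
\begin{equation}\label{eq:superA}
m^L(t)=(1+o(1))\,m(t)\quad\text{uniformly in }t>0 .
\end{equation}
Fix $\lambda_1\in(1/\gamma,\lambda)$ and put $n=\lfloor L^{\lambda_1}\rfloor$. By Lemma~\ref{lem:barrier}, the solution for $\mu^L$ started from $0$ satisfies
\begin{equation}\label{eq:superB}
P\Big(\max_{[0,n]}|X|\le2L\Big)\to1 .
\end{equation}
Iterate the operation $\mu\mapsto\mu^L$ along values $L_k$, with corresponding times $n_k$. Let the $L_k$ grow so fast that the errors in \eqref{eq:superA} are summable, and that all later operations together change the $k$th probability in \eqref{eq:superB} by at most $1/k$.

The limiting drift is odd, bounded and Lipschitz. At every stage $m(t)/t^\beta\to1$ by Step~1, and the functions $\log m$ converge uniformly. So $m(t)\sim t^\beta$ in the limit as well. Use this drift for both coordinates. Then $\MSD(t)\sim2t^\beta$, and $D_{n_k}\le3L_k\le n_k^\gamma$ with probability tending to one. \qed

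\subsection{Proof of Theorem \ref{thm:scan}: the scan procedure}\label{app:scan}
Let $\h=1/2$ and $\Phi(x)=-2\int_0^x\mu$. We write $\tau_x$ for the hitting time of $x$, and $P_x$ for a start at $x$. For $a<b$, put
\[
\Theta_\pm=2\iint_{a<x<y<b}e^{\pm(\Phi(y)-\Phi(x))}\,dx\,dy .
\]
These are the classical mean passage times across $[a,b]$, with reflection at the starting end. The Cauchy--Schwarz inequality gives $\Theta_+\Theta_-\ge(b-a)^4$. It is the same inequality that makes a rough potential slow down diffusion \citep{Zwanzig}.

Let $f(u)$ be the value of $\Theta_+$ for the interval $[a,u]$ if $u\ge a$, and let $f(u)=0$ otherwise. Then $f$ is non-negative and $C^1$, and $f''/2+\mu f'=\mathbf 1_{(a,\infty)}$ away from $a$. It\^o's formula gives $\E f(X_{t\wedge\tau_b})\le t$ for any start at or below $a$. This and the mirror argument yield
\begin{equation}\label{eq:hit}
P_x(\tau_b\le t)\le t/\Theta_+\quad(x\le a),\qquad P_x(\tau_a\le t)\le t/\Theta_-\quad(x\ge b).
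\end{equation}

Let $y>0$, $a=y\sqrt t$, $b=2a$ and $p=P_0(\tau_b\le t)$. By \eqref{eq:hit}, we have $p\,P_b(\tau_a\le u)\le tu/a^4$ for all $u>0$. For $u=\min\{t,pa^4/(2t)\}$, it follows that $P_b(\tau_a>u)\ge1/2$. So with probability at least $p/2$, the path spends a time $u$ above $a$ before time $2t$. Therefore
\begin{equation}\label{eq:brown}
\min\Big\{\frac{py^2}2,\frac{p^2y^6}4\Big\}\le\frac1{t^2}\int_0^{2t}m(u)\,du .
\end{equation}
The same bound holds on the negative side.

If $\MSD(t)=o(t)$, then \eqref{eq:brown} gives $p\to0$ for every fixed $y$. With Lemma~\ref{lem:sigma}, this shows that $T_n\to0$ in probability.

If $\MSD(t)=O(t)$, then \eqref{eq:brown} gives $p\le C/y^2$ for all $t,y\ge1$. Take $y=c\log n$ and sum over the dyadic times $t\le2n$. By Lemma~\ref{lem:sigma}, $P(T_n^*>\log n)\to0$. The two procedures thus agree with probability tending to one, both under $H_0$ and under the assumptions of (a). This proves (a) and the statement on the level.

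For (b), apply \eqref{eq:reach} with $t=\sqrt n$. Since $\beta>1$, we have $k\le n$ for large $n$. With probability tending to one,
\[
\hat\sigma_nT_n^*\ge D_k/\sqrt k\ge n^{(\beta-1)/4-o(1)} .
\]
As $(\hat\sigma_n)$ is tight, $P(T_n^*>\log n)\to1$. \qed

\subsection{Proof of Theorem \ref{thm:all}: the lower bound for all procedures}\label{app:all}
Let $\h=1/2$. All drifts below are $2$-Lipschitz, bounded by $1$, and satisfy
\[
\mu(x)=-\tfrac38-\tfrac12\cos\log(1-x)\qquad\text{for }x\le0 .
\]
Integration gives $\Phi(-y)\le C-(\frac34-\frac1{\sqrt2})y$ for $y\ge0$, so $\int_{-\infty}^0e^\Phi<\infty$. On the other hand, for large $y$ the interval $[-y,0]$ contains an interval of length $cy$ on which $\mu\ge1/16$. By \eqref{eq:hit},
\begin{equation}\label{eq:left}
P\Big(\min_{[0,t]}X\le-y\Big)\le Cte^{-c'y}\qquad\text{for large }y .
\end{equation}

We now construct the two drifts on $[0,\infty)$. Call a drift \emph{open} if it equals $1$ near $+\infty$. For an open drift, $X_t/t\to1$ with positive probability. Hence $m(t)\ge2\psi(t)$ for large $t$, where $\psi(t)=t^2/\log t$. Start with two open drifts, and choose $t_1\ge3$ such that the first coordinate has $m\ge2\psi$ on $[t_1,\infty)$.

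At step $k$, one coordinate, called active, has $m\ge2\psi$ on $[t_k,\infty)$. In the drift of the other coordinate, insert an interval on which $\mu=-1$, and return to the value $1$ after it. Make the interval so long that $\Phi\ge0$ on its last unit subinterval. Place it beyond all previous insertions, and so far away that the function $m$ of this coordinate changes by at most $2^{-k}$ on $[0,t_k]$. This is possible by localization. The new drift is open, so it has $m\ge2\psi$ on $[t_{k+1},\infty)$ for some $t_{k+1}\ge t_k+1$. This coordinate is the active one at step $k+1$.

Let $P$ be the law defined by the two limiting drifts. On $[t_k,t_{k+1}]$, the coordinate that was active at step $k$ has $m\ge2\psi-1\ge\psi$. So $\MSD(t)\ge\psi(t)$ for all $t\ge t_1$.

Each limiting drift has infinitely many insertions. Hence $\int_0^\infty e^\Phi=\infty$, while $\int_{-\infty}^0e^\Phi<\infty$. By the scale function criterion, both coordinates tend to $-\infty$ almost surely. In particular, $S=\max_i\sup_{t\ge0}X^i_t$ is finite almost surely.

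Define $P_k$ by keeping both drifts on $(-\infty,k]$ and setting them equal to $-1$ on $[k+1,\infty)$, with affine interpolation. By \eqref{eq:hit}, a bound of the form \eqref{eq:left} then holds on both sides, with constants depending on $k$. So $\MSD(t)=O(\log^2t)$ under $P_k$. The paths still tend to $-\infty$, so $P_k$ has exponent $0$.

When driven by the same noise, the solutions for $P$ and $P_k$ coincide at all times on $\{S<k\}$. Therefore
\[
\sup_A|P(A)-P_k(A)|\le P(S\ge k)\to0 .
\]
Finally, let $A_n$ be the event that a given procedure selects $H_1$ at sample size $n$. If $P_k(A_n)\to1$ for every $k$, then $\liminf_nP(A_n)\ge1-P(S\ge k)$ for every $k$. Hence $P(A_n)\to1$. \qed

\end{document}
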